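# A sharp threshold for group feature screening with independently missing items

Claude

*Autonomous unpublished manuscript*

**Abstract:** A group of $q$ categorical covariates with $J$ levels has $D=J^q$ joint categories. With complete data and no model for the group, detecting a total variation distance $\varepsilon$ between two classes takes of order $n_0=D^{2/3}\varepsilon^{-4/3}+D^{1/2}\varepsilon^{-2}$ records. We determine when this sample size remains sufficient under item nonresponse. We assume that, within given strata that are not too rare, items are missing independently of one another and of their values, each being observed with an unknown probability of at least $\pi$. Fix $J$, $\pi<1$, $\eta>0$ and the number of classes, whose probabilities are bounded below. If $n_0\le D^{\pi^2-\eta}$, then $G$ groups can be screened with $O(n_0\log D\log 2G)$ records. If $n_0\ge D^{\pi^2+\eta}$, every procedure needs more than $n_0$ by a positive power of $D$. For a fixed signal and $\log G=D^{o(1)}$, the critical missing rate is therefore exactly $1-\sqrt{2/3}\approx18.35\%$, for every $J$. For sufficiently weak signals we also find the minimax sample size at every missing rate, up to the same logarithmic factors. The results concern sample size; no efficient algorithm is claimed.

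**Keywords:** group feature screening; missing data; closeness testing; minimax sample size; phase transition

**Mathematics Subject Classification:** 62H30, 62C20, 62D10

## 1. Introduction

Categorical covariates often come in groups, such as the markers of a gene or the questions of a survey module. A group can predict a response through an interaction of any order, so a model-free screen must examine its joint distribution. This makes missing items a serious obstacle. If each of $q$ items is independently observed with probability $\pi$, only a fraction $\pi^q$ of the records show the whole group. The basic question is whether the information in the other records can be recovered.

J. Fan and J. Lv [1] introduced sure independence screening. D. Huang et al. [2] screened categorical covariates with the Pearson chi-square statistic, and L. Ni et al. [3] adjusted that statistic for the number of categories. L. Ni et al. [4] allowed covariates to be missing at random. H. He et al. [5], whose paper is our starting point, extended this method to groups by treating a group as missing whenever one of its items is missing. Their sure screening theorem requires the probability of a complete group to be bounded below, and the number of categories to grow more slowly than $n^{1/18}$. It does not say how many records are necessary.

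For complete data, the answer comes from distribution testing. Following T. Batu et al. [6] and P. Valiant [7], S. O. Chan et al. [8] proved that distinguishing two equal distributions on $D$ points from two at total variation distance $\varepsilon$ takes of order

$$n_0=D^{2/3}\varepsilon^{-4/3}+D^{1/2}\varepsilon^{-2} \tag{1.1}$$

observations. I. Diakonikolas and D. M. Kane [9] obtained this rate by reducing the influence of frequent categories. I. Diakonikolas et al. [10] found its dependence on the error probability.

For incomplete data, T. Chen and S. E. Fienberg [11] studied partially classified tables of fixed size. T. B. Berrett and R. J. Samworth [12] developed minimax tests of the missingness mechanism, and S. K. Yadav [13] tested equality of high-dimensional means. R. Ferreira Pinto Jr. and N. Harms [14] tested distributions whose categories are confused with one another. Z. Dvir et al. [15] and Y. Polyanskiy et al. [16] estimated individual cell probabilities from records with erased coordinates. None of these works gives the sample size needed to compare unrestricted joint distributions when items are missing. Applying [8] to the complete records gives $\pi^{-q}n_0$.

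In this paper, we find the exact boundary of the region in which this exponential loss can be removed, for items missing independently within given strata. Two incomplete records have about $\pi^2q$ observed items in common, and these items take $D^{\pi^2}$ values. Theorem 1 shows that nonresponse costs only logarithmic factors when $n_0$ is polynomially smaller than $D^{\pi^2}$. It costs a power of $D$ when $n_0$ is polynomially larger. Theorem 2 gives the cost for weak signals at every missing rate. Neither theorem restricts the distribution within a group or the dependence between groups. The main new tool is an unbiased estimator of the event that two records coincide, built one coordinate at a time with feedback from its own running value.

Section 2 gives the method and the theorems. Section 3 evaluates the bounds numerically, and Section 4 concludes. All proofs are in the Supplementary.

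## 2. Theory and method

### 2.1. Symbol and definition

Let $Y\in[R]=\{1,\dots,R\}$ be the response, and let $X^{(1)},\dots,X^{(G)}\in[J]^q$ be the groups. Put $D=J^q$. The indicator $\delta_{lj}$ equals 1 when item $j$ of group $l$ is observed. Each group comes with a fully observed discrete stratum variable $W_l$ that determines $Y$. In [4,5], this variable consists of $Y$ and the covariates that govern missingness. We take it as given. The data are $n$ independent and identically distributed records.

The signal of group $l$ is

$$\Delta_l=\max_{r,r'}\ \mathrm{TV}\big\{\mathcal L(X^{(l)}\mid Y=r),\ \mathcal L(X^{(l)}\mid Y=r')\big\}.$$

A group is *active* if $\Delta_l\ge\varepsilon$ and *null* if $\Delta_l=0$. A procedure *succeeds* if, with probability at least $0.9$, it retains every active group and no null group.

We reduce screening to the following *erasure experiment with retention probability $\pi$*. A fair sign $\sigma$ is drawn, then $X\sim P_\sigma$ on $[J]^q$. Each coordinate of $X$ is independently replaced by $*$ with probability $1-\pi$, giving $Z$. From independent copies of $(\sigma,Z)$ we test $P_+=P_-$ against $\mathrm{TV}(P_+,P_-)\ge\varepsilon$. We write $E_{x,x'}$ for expectation when $Z,Z'$ are independent erasures of $x,x'$.

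### 2.2. Labelled coincidence statistics

Tests that attain (1.1) count coincidences between records. We therefore need an unbiased estimator of $1\{X=X'\}$ from $(Z,Z')$.

Products of one fixed factor per coordinate face a conflict. Take $J=2$ and $\pi^2=2/3$. The estimator used in population recovery [15,16] is bounded by 1, but its second moment for uniform $X,X'$ is $(3/4)^q$. We need about $2^{-2q/3}\approx0.63^q$. The product of least variance has second moment $(5/8)^q$, but takes values as large as $(5/4)^q$. We resolve the conflict by using a low-variance factor while the running product is small, and moving gradually to a bounded factor as it grows.

We must also reduce the weight of frequent categories without introducing bias. For this purpose the estimator carries a label.

**Definition 1.** A *labelled kernel* is a pair $(K,U)$ with finitely many values, generated from $(z,z')$ and auxiliary randomness, where $K$ is real. It has *parameters* $(v,M)$ if there are nonnegative functions $w,g,Q$ satisfying the following for all $x,x',z',u$, with $\bar w(u)=D^{-1}\sum_xw(u\mid x)$.

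- **(K1)** $E_{x,x'}[K1\{U=u\}]=w(u\mid x)1\{x=x'\}$, and $1/2\le\sum_uw(u\mid x)\le1$.
- **(K2)** $E_{x,x'}[K^21\{U=u\}]\le w(u\mid x)g(u,x')$, and $\sum_u\bar w(u)g(u,x')\le v$.
- **(K3)** $E_{x,x'}[K^21\{U=u\}]=E_{x,x'}[Q_u(x,Z')]$, and $\sum_uQ_u(x,z')\le M$.

By (K1), multiplying $K$ by any function of $U$ preserves its zero mean at $x\ne x'$. Property (K2) controls the variance after weighting. Property (K3) controls the effect of not knowing the best weights.

### 2.3. Two-stage group feature screening method

We first erase some additional entries, so that all items have a common retention probability (Lemma 1). Each group and each pair of classes then gives an erasure experiment, to which we apply two steps.

**Step 1.** From $m$ records, ignoring their signs, choose weights $\omega(u)\ge1$ with $\sum_u\bar w(u)\omega(u)\le2$ by the minimax rule of Lemma 2. Let $H(z,z')$ be the symmetrization of $E[K/\sqrt{\omega(U)}\mid z,z']$.

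**Step 2.** Take two new samples of size $N$ and compute

$$\widehat T=\frac1{N^2}\sum_{i,j=1}^N\sigma_i\sigma'_jH(Z_i,Z'_j). \tag{2.1}$$

Also divide the second sample into $r$ equal blocks, with $r$ of order $q$. For each $z\in([J]\cup\{*\})^q$, compute the block sums of $\sigma'_jH(z,Z'_j)$. Reject if $\widehat T\ge\varepsilon^2/(16D)$, or if for some $z$ at least three quarters of the block sums have the same nonzero sign.

The test is repeated on $O(\log 2G)$ independent samples. A group is retained if, for some pair of classes, most repetitions reject.

### 2.4. Sure screening property

We assume the following conditions.

**(C1)** Every class has probability at least $1/(4R)$. Every value of every $W_l$ has probability at least $D^{-1/3}/(4R)$.

**(C2)** Given $(W_l,X^{(l)})$, the indicators $\delta_{l1},\dots,\delta_{lq}$ are independent, with success probabilities $\pi_{lj}(W_l)\ge\pi$. The functions $\pi_{lj}$ are unknown.

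Let $n^*$ be the least $n$ at which some procedure, given $\pi$ and $\varepsilon$, succeeds for every law satisfying (C1) and (C2). Throughout, $J,R\ge2$ and $\pi\in(0,1)$ are fixed, while $q\ge10$, $G\ge1$ and $0<\varepsilon\le1/4$ are arbitrary. Positive constants $c,C,\gamma$ depend only on $J,R,\pi$ and, where it appears, $\eta$. Put $L=q\log(2G)$.

**Theorem 1. (Sharp threshold)** *Under (C1) and (C2), the following hold for every $\eta>0$.*

*(i) If $n_0\le D^{\pi^2-\eta}$, then $c\,n_0\le n^*\le CL\,n_0$.*

*(ii) If $n_0\ge D^{\pi^2+\eta}$, then $n^*\ge cD^{\gamma}n_0$.*

**Corollary 1.** *In the same setting, let $q\to\infty$ with $\log(2G)=D^{o(1)}$ and $\varepsilon=D^{-\alpha+o(1)}$, where $0\le\alpha<1/4$. Then $n^*/n_0=D^{o(1)}$ if*

$$1-\pi<1-\sqrt{(2+4\alpha)/3}.$$

*If the reverse strict inequality holds, $n^*/n_0$ grows at least as a positive power of $D$. For $\alpha=0$, the critical missing rate is $1-\sqrt{2/3}$ for every $J$.*

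**Theorem 2. (The cost for weak signals)** *Put*

$$V=1+\frac{J-1}{\pi^2},\qquad V_1=\frac{1-\pi^2}{\pi^2}+\frac{J(J-2+2\pi^2)}{\pi^3}.$$

*Under (C1) and (C2),*

$$n^*\le CL\big(V^{q/2}\varepsilon^{-2}+V_1^{q/3}\varepsilon^{-4/3}\big).$$

*If $\varepsilon^2\le c/q$, then $n^*\ge cV^{q/2}\varepsilon^{-2}$. Thus $n^*$ equals $V^{q/2}\varepsilon^{-2}$ up to a factor $O(L)$ whenever $\varepsilon^2\le\min\{c/q,(V^{3/2}/V_1)^q\}$. For $J=2$ and $\pi\le1/2$, the condition $\varepsilon^2\le c/q$ alone suffices.*

**Remark 1.** The index of [5] is $\chi_l^2/\log D$, where $\chi^2_l=\sum_r p_r\sum_x(P_r(x)-P(x))^2/P(x)$. Here $p_r$ are the class probabilities, and $P_r$ and $P$ are the conditional and marginal laws of the group. The Cauchy–Schwarz inequality and the bound $|P_r-P|\le P/p_r$ give

$$\Delta_l^2/(4R)\le\chi_l^2\le2R\Delta_l.$$

The case $\alpha=0$ therefore corresponds exactly to adjusted Pearson signals of size $D^{-o(1)}$.

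## 3. Numerical comparison

Table 1 evaluates the theorems for binary items and two classes, with $\varepsilon=1/q$ and $\log(2G)=D^{o(1)}$. An entry $a$ means a sample size $D^{a+o(1)}$. The complete-record column is the exponent of $\pi^{-q}n_0$. These are values of formulas, not simulation results.

**Table 1.** Sample size exponents.

| Missing rate | Complete records only | Optimal procedure |
|---|---|---|
| 10% | 0.819 | 2/3 |
| 18% | 0.953 | 2/3 |
| 25% | 1.082 | between 0.736 and 0.871 |
| 40% | 1.404 | between 0.958 and 1.027 |
| 50% | 1.667 | $\frac12\log_25\approx1.161$ |

The rates 10%, 25% and 40% are those simulated in [5]. The first is below the threshold and the other two are above it.

## 4. Conclusions

Under (C1) and (C2), and apart from the factor $L$, missing items leave the complete-data sample size exponent unchanged when that exponent is below $\pi^2$. They increase it when it is above $\pi^2$. Below the threshold, the entire exponential loss from discarding incomplete groups is avoidable.

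Several questions remain. The weights in Step 1 come from a minimax argument and the constants are large, so a practical version is still needed. We have not determined the best dependence on $\log G$, the behavior exactly on the boundary, or the exponent between the ranges of Theorems 1(i) and 2. Missingness indicators that are dependent within strata are also outside our results.

## Supplementary

Lemmas 1–3 turn a labelled kernel into a screening procedure. Lemmas 4–7 construct the kernels, and Lemmas 8 and 9 give the lower bounds.

**Lemma 1.** *Let $\pi'\le\pi(1-1/q)$. If the erasure experiment with retention probability $\pi'$ has a test with $N$ observations and both error probabilities at most $1/4$, then $n^*\le C(N+D^{1/2})\log(2G)$.*

*Proof.* Fix a group and condition on its strata and complete values. Consider a stratum containing $n_w$ records and an item $j$. Given its size, the set of these records in which $j$ is observed is uniform. Such sets are independent over strata and items.

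Draw an independent $\mathrm{Bin}(n_w,\pi')$ number, and keep item $j$ in a uniformly chosen subset of that many observed records. Declare failure if too few are available. For the analysis, complete a failed choice to a uniformly chosen superset of the required size. The resulting ideal indicators are independent Bernoulli$(\pi')$ variables, independent of strata and values.

By Hoeffding's inequality, each failure has probability at most $2\exp\{-n_w\pi^2/(2q^2)\}$. By (C1), $n_w\ge nD^{-1/3}/(8R)$ except with probability $\exp(-cnD^{-1/3})$. There are at most $4RGqD^{1/3}$ triples of group, item and stratum. Since $D^{1/6}\ge cq^3$, the total failure probability is at most $0.01$ when $n\ge CD^{1/2}\log(2G)$.

For a pair of classes, repeatedly toss a fair coin and take the next unused record of the indicated class. This generates the erasure experiment. At the stated sample size, with probability at least $0.99$ all classes have enough records for $C'\log(2G)$ repetitions. For large $C'$, a majority vote errs with probability at most $0.01/(GR^2)$. A union bound completes the proof. ∎

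The next proof uses the fact that conditioning on observations weakens dependence, an idea from [17,18].

**Lemma 2.** *Let $(K,U)$ have parameters $(v,M)$, and let $\Omega=\{\omega\ge1:\sum_u\bar w(u)\omega(u)\le2\}$. There is a rule that maps $m$ erased observations to $\omega\in\Omega$ such that, for every law $P$ of $X$,*

$$E[K^2/\omega(U)]\le3v+M(\log D)/m,$$

*where $(K,U)$ is computed from two further independent erased observations.*

*Proof.* By (K2), $K=0$ on labels with $\bar w(u)=0$. Discard these labels, so that $\Omega$ is compact and convex. For any law $\widehat P$, define

$$\omega_{\widehat P}(u)=1+v^{-1}\sum_{x'}\widehat P(x')g(u,x').$$

By (K2), $\omega_{\widehat P}\in\Omega$, and $E[K^2/\omega_{\widehat P}(U)]\le v$ when $X,X'$ are independent with law $\widehat P$.

Give $P$ an arbitrary prior. Conditionally on $P$, draw $X\sim P$ and independent erased observations $Z_1,\dots,Z_m$. The chain rule gives $\sum_iI(X;Z_i\mid Z_{<i})\le\log D$. Hence some term is at most $(\log D)/m$.

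For that $i$, let $\widehat P=E[P\mid Z_{<i}]$ and use the weights $\omega_{\widehat P}$. Let $\nu$ be the conditional law of $(X,Z_i)$ given $Z_{<i}$, and let $\nu_0$ be the product of its marginals. These marginals are $\widehat P$ and its erasure. Since $t\le e+(t\log t-t+1)$ for $t\ge0$,

$$\nu\le e\nu_0+\{\nu\log(\nu/\nu_0)-\nu+\nu_0\}.$$

The term in braces is nonnegative and has total mass $\mathrm{KL}(\nu\Vert\nu_0)$.

By (K3), the conditional risk is the $\nu$-integral of $\sum_uQ_u/\omega_{\widehat P}(u)$. This function lies in $[0,M]$ and has $\nu_0$-integral at most $v$. The Bayes risk is therefore at most $ev+M(\log D)/m$.

The rules form a finite product of copies of $\Omega$, and the priors form a weakly compact convex set. The risk is continuous, convex in the rule and affine in the prior. Under these conditions the minimum and maximum may be interchanged [19], which gives a single rule for all $P$. ∎

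**Lemma 3.** *A labelled kernel with parameters $(v,M)$ gives a test in the erasure experiment with both errors at most $1/4$ and sample size at most*

$$Cq\{D\sqrt v\,\varepsilon^{-2}+(D^2M)^{1/3}\varepsilon^{-4/3}\}.$$

*Proof.* Use Steps 1 and 2 with $m=\lceil(D^2M)^{1/3}\varepsilon^{-4/3}\rceil$. Note that (K1) and (K3) imply $M\ge1/4$. Put $v_*=3v+M(\log D)/m$. By Lemma 2 and the inequalities of Jensen and Markov, with probability at least $0.95$ the weights satisfy $EH(Z,Z')^2\le20v_*$. Fix such weights.

By (K1), $E_{x,x'}H=d(x)1\{x=x'\}$, where

$$d(x)=\sum_u\frac{w(u\mid x)}{\sqrt{\omega(u)}}\ge\frac1{4\sum_uw(u\mid x)\omega(u)}.$$

Thus $\sum_x1/d(x)\le8D$. The mean of (2.1) is $\frac14\sum_xd(x)\{P_+(x)-P_-(x)\}^2$. It is zero under the null. By Cauchy–Schwarz, it is at least $\varepsilon^2/(8D)$ under the alternative.

Under the null, the block sums for each $z$ are independent and symmetric. The block test then rejects with probability at most $2(J+1)^qe^{-r/8}$, which is below $0.01$ for $r=\lceil Cq\rceil$.

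Put $f(z)=E[\sigma'H(z,Z')]$. Suppose that $f(z)^2>10(r/N)EH(z,Z')^2$ for some $z$. By Chebyshev's inequality, each block sum at $z$ has the sign of $f(z)$ with probability at least $0.9$. The block test then rejects with probability at least $0.99$.

In the remaining case, which includes the null,

$$\operatorname{Var}\widehat T\le\frac{EH^2}{N^2}+\frac{2Ef(Z)^2}N\le\frac{420\,rv_*}{N^2}.$$

Take $N$ to be a multiple of $r$ with $N\ge C\sqrt{rv_*}\,D/\varepsilon^2$. Then $\widehat T$ is on the correct side of its threshold with probability at least $0.99$. Since $D\sqrt M/\varepsilon^2\le m^{3/2}$, the total $m+2N$ can be taken of the stated order. ∎

**Lemma 4.** *For every $\pi\in(0,1)$ there is a labelled kernel with $v=V^q/D^2$ and $M=V_1^q/D^2$.*

*Proof.* Put $s=\pi^2$ and $t=(J-2+2s)/(J-1+s)$. At one coordinate, let $k=V/J$ if both values are observed and equal. Let $k=(1-1/s)/J$ if both are observed and unequal, and $k=1/J$ otherwise. In the first case only, mark the coordinate with probability

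$$Jt/(sV)=1-(1-s)^2/(J-1+s)^2.$$

For the true values $x,x'$ at that coordinate, direct calculation gives

$$E[k;\text{marked}]=t1\{x=x'\},\qquad E[k;\text{unmarked}]=(1-t)1\{x=x'\},$$

$$E[k^2;\text{marked}]=\frac{tV}J1\{x=x'\},\qquad E[k^2;\text{unmarked}]=\frac{(1-t)V}{J^2}.$$

Let $K$ be the product of these factors. Let $U$ record the marked set $A$ and the values $u_A$ on it. Then (K1)–(K3) hold with

$$w(u\mid x)=t^{|A|}(1-t)^{q-|A|}1\{x_A=u_A\},\qquad g(u,x')=\frac{V^q}{D^2}J^{|A|}1\{x'_A=u_A\},$$

$$Q_u(x,z')=w(u\mid x)\frac{V^q}{D^2}(J/\pi)^{|A|}1\{z'_A=u_A\},$$

because $V(1-t+tJ/\pi)=V_1$. ∎

The kernel for Theorem 1 rests on one elementary inequality, which serves for all $J$ and all $\pi^2\ge2/3$.

**Lemma 5.** *Let $\mu\ge0$ and $p=2+2\mu$. There are $a\in[0,4/9]$ and $b\in[0,0.06]$ such that $a(2+a)^{p-1}\ge1$ and*

$$F(p;a,b):=\frac{(1+a/2)^p+((1-a)/2)^p}{(1+2b)^{\mu}}+(1-a)^p\,\frac{5+4(1-9b)^{-\mu}}9\le3\cdot2^{-2/3}.$$

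*Proof.* For fixed $a,b$, the function $F$ is a positive combination of exponentials in $p$, and hence convex. On an interval it therefore suffices to check the endpoints. The values below are rounded upward, and $3\cdot2^{-2/3}>1.8898$.

| Range of $p$ | $a$ | $b$ | $F$ at left end | $F$ at right end |
|---|---|---|---|---|
| $[2,2.4]$ | 0.44 | 0.06 | 1.8804 | 1.8889 |
| $[2.4,2.8]$ | 0.35 | 0.05 | 1.8867 | 1.8887 |
| $[2.8,3.3]$ | 0.28 | 0.04 | 1.8882 | 1.8873 |
| $[3.3,4]$ | 0.22 | 0.025 | 1.8862 | 1.8858 |
| $[4,5]$ | 0.16 | 0.015 | 1.8835 | 1.8815 |

In each row, $a(2+a)^{p-1}>1$ at the left endpoint and thus throughout the interval.

For $p\ge5$, put $\theta=1/(p-1)$, $d=1+2^{-p}$ and $\rho=(2d)^\theta<1.2$. Take $b=0$ and $a=(\rho-1)/(\rho+1/2)$. Then $0.4\theta\le a\le2/15$, so $a(2+a)^{p-1}\ge1$. Substitution gives $F=3d\{3/(2\rho+1)\}^{1/\theta}$. The claim becomes

$$\tfrac23\,2^{\theta/3}+\tfrac13\,2^{-2\theta/3}d^{-\theta}\ge1.$$

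With $y=\theta(\log2)/3$, Taylor's inequality gives

$$\tfrac23e^y+\tfrac13e^{-2y}\ge1+y^2-y^3/3\ge1+\theta^2/20.$$

The factor $d^{-\theta}\ge1-\theta2^{-p}$ costs at most $\theta2^{-p}/3$. This is at most $\theta^2/20$, because $3\cdot2^p\ge20(p-1)$ for $p\ge5$. ∎

**One-coordinate rules.** Let $s=\pi^2\in[2/3,1)$ and $\kappa=3(1-s)$. Using only the missingness pattern at a coordinate and fresh randomness, assign the coordinate to one of five events:

- $E_0$ and $E_1$ divide the event that both values are observed, with probabilities $1-\kappa$ and $2\kappa/3$.
- $E_2$ has probability $4\kappa/27$, and on it only $z$ is observed.
- $E_3$ has probability $4\kappa/27$, and on it only $z'$ is observed.
- $E_4$ is the remainder, with probability $\kappa/27$.

This is possible because $4\kappa/27\le\pi(1-\pi)$ when $\pi\ge4/5$. A *rule* produces a factor $k$, a positive number $\ell$ and a type $T$ as follows.

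| Event | $k$ | $\ell$ | Type $T$ |
|---|---|---|---|
| $E_0$ | $1\{z=z'\}$ | $1$ | 3 |
| $E_1$, $z=z'$ | $1+a/2$ | $1+2b$ | 1 with probability $2/(2+a)$; 0 with probability $\beta$; otherwise 2 |
| $E_1$, $z\ne z'$ | $-(1-a)/2$ | $1+2b$ | 2 with probability $\tau$; otherwise 0 |
| $E_2$ | $1-a$ | $1$ | 2 with probability $9\tau/4$; otherwise 0 |
| $E_3$ | $1-a$ | $1-9b$ | 0 |
| $E_4$ | $1-a$ | $1$ | 0 |

The parameters must satisfy $a,\tau\in[0,4/9]$, $b\in[0,0.06]$, $0\le\beta\le a/(2+a)$ and

$$(2+a)\beta+(1-a)(1-\tau)=5/9. \tag{S1}$$

The value $z$ is observed whenever $T\ne0$. Summing over the rows shows that every rule satisfies

$$E[k1\{T=t\}\mid x,x']=w_t1\{x=x'\},\qquad(w_0,w_1,w_2,w_3)=\Big(\frac{5\kappa}{27},\frac{2\kappa}3,\frac{4\kappa}{27},1-\kappa\Big). \tag{S2}$$

The right side does not depend on the rule, which is what permits feedback. Moreover,

$$E[\ell\mid x,z']=1. \tag{S3}$$

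Indeed, $\ell=1$ if $z'=*$. Otherwise the deviations on $E_1$ and $E_3$ cancel, since $(2\kappa/3)2b=(4\kappa/27)9b$.

Define

$$(\lambda_0,\lambda_1,\lambda_2,\lambda_3)=(1,\ J/2,\ 1,\ 2^{-2/3}J),\qquad(\xi_0,\xi_1,\xi_2,\xi_3)=(-\tfrac23,\tfrac13,-\tfrac23,0).$$

Then

$$\sum_tw_t\xi_t=0,\qquad\bar\lambda:=\sum_tw_t\log_2\lambda_t=s\log_2J-\tfrac23. \tag{S4}$$

Write $e=1\{x\ne x'\}$. For $p=2+2\mu$, put $\phi_t(e)=E[|k|^p\ell^{-\mu}1\{T=t\}\mid e]$. Finally, let

$$\Phi_0=\max\{\phi_0(0),\phi_0(1)\},\qquad\Phi_t=\frac{\phi_t(0)}J+\Big(1-\frac1J\Big)\phi_t(1)\quad(t=1,2,3).$$

**Lemma 6.** *For every $\zeta\in(0,1)$ there is $\bar\mu\ge2$ such that each $\mu\in[0,\bar\mu]$ has a rule with*

$$\sum_{t=0}^3\lambda_t2^{\xi_t\mu/\bar\mu}\Phi_t\le2^{-2/3+\zeta}. \tag{S5}$$

*The rule for $\mu=\bar\mu$ has $|k|\le1$ and $\ell=1$.*

*Proof.* Type 3 always contributes $(1-\kappa)2^{-2/3}$. Put $\rho=(1-a)/(2+a)$ and

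$$A_1=\frac{2(1+a/2)^p}{3(1+2b)^\mu},\qquad A_2=\rho^pA_1,\qquad A_3=(1-a)^p\frac{5+4(1-9b)^{-\mu}}{27}.$$

From the table, $\lambda_1\Phi_1/\kappa=A_1/(2+a)$, and

$$\frac{\Phi_0+\Phi_2}\kappa=A_3+\max\{\beta A_1,(1-\tau)A_2\}+\Big(\frac a{2+a}-\beta\Big)\frac{A_1}J+\Big(1-\frac1J\Big)\tau A_2. \tag{S6}$$

Suppose first that $\mu\le\sqrt{\bar\mu}$. Take $a,b$ from Lemma 5, so that $(2+a)\rho^p\le a$. Set $\beta=(1-\tau)\rho^p$. Equation (S1) becomes

$$(1-\tau)\{1-a+(2+a)\rho^p\}=5/9.$$

The expression in braces lies in $[5/9,1]$, so there is a solution $\tau\in[0,4/9]$. Also $\beta\le a/(2+a)$, as required.

The two terms in the maximum are now equal, and (S6) reduces to

$$A_3+A_2+\frac1J\Big(\frac{aA_1}{2+a}-A_2\Big).$$

The last parenthesis is nonnegative, so $J=2$ is the worst case. Hence

$$\frac{\lambda_1\Phi_1+\Phi_0+\Phi_2}\kappa\le\frac{A_1+A_2}2+A_3=\frac F3\le2^{-2/3}.$$

The factors $2^{\xi_t\mu/\bar\mu}$ are at most $2^\zeta$ when $\bar\mu$ is large. This proves (S5) in the first range.

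For $\mu>\sqrt{\bar\mu}$, put $\vartheta=\mu/\bar\mu$ and take

$$b=\beta=0,\qquad a=\frac{2(1-\vartheta)\log2}{3p},\qquad\tau=1-\frac5{9(1-a)}.$$

These parameters define a rule. As $\bar\mu\to\infty$, uniformly in this range, $a$ and $A_2$ tend to zero, while

$$A_1=\tfrac23\,2^{(1-\vartheta)/3}+o(1),\qquad A_3=\tfrac13\,2^{-2(1-\vartheta)/3}+o(1).$$

Types 0, 1 and 2 therefore contribute $\kappa\{2^{1/3}/3+2^{-2/3}/3+o(1)\}=\kappa\{2^{-2/3}+o(1)\}$ to (S5). Finally, $\mu=\bar\mu$ gives $a=b=0$. ∎

We now join the rules by feedback. Choosing a rule from the slope of a potential is related in spirit to state-dependent importance sampling [20].

**Lemma 7.** *Let $s=\pi^2\in[2/3,1)$ and $\eta>0$. For every $q$ there is a labelled kernel with $v\le CD^{-s+\eta}$ and $M\le C$.*

*Proof.* Fix a small $\zeta>0$ and take $\bar\mu$ from Lemma 6. Let $\psi$ vanish on $(-\infty,0]$, with $\psi'(y)=\min\{\zeta y,\bar\mu\}$ for $y\ge0$.

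Visit the coordinates in a uniformly random order, starting from the state $S_0=0$. At step $i$, apply the rule of Lemma 6 with $\mu=\psi'(S_{i-1})$, and update

$$S_i=S_{i-1}+\log_2(k_i^2/\ell_i)+(\xi_{T_i}+\zeta)/\bar\mu.$$

If $k_i=0$, leave the state unchanged; such paths contribute nothing below. Every increment has absolute value at most 5. Since $\psi'$ is $\zeta$-Lipschitz,

$$\psi(S_i)\le\psi(S_{i-1})+\mu(S_i-S_{i-1})+13\zeta. \tag{S7}$$

Call the sequence of types *good* if, for every $i\le q$,

$$\sum_{j\le i}(\xi_{T_j}+\zeta)\ge-C_1,\qquad\sum_{j\le i}(\log_2\lambda_{T_j}-\bar\lambda+\zeta)\ge-C_1. \tag{S8}$$

For independent types with law $(w_t)$, both walks have positive drift by (S4). Their infima over all times are therefore almost surely finite. Choose $C_1$, independently of $q$, so that such a sequence is good with probability at least $1/2$.

Set $K=1\{\text{good}\}\prod_ik_i$. Let $U$ record the type of every coordinate, together with the value of $z$ at each coordinate of nonzero type.

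*Verification of (K1).* Apply (S2) conditionally, from the last step to the first. For a label $u$ with type vector $\mathbf t$, this gives (K1) with

$$w(u\mid x)=w^*(\mathbf t)\,1\{x\text{ agrees with }u\}.$$

Here $w^*(\mathbf t)$ is $\prod_jw_{t_j}$ times the probability that a random ordering of $\mathbf t$ is good. Its sum over $\mathbf t$ lies in $[1/2,1]$.

*Verification of (K3).* Consider a good path with $K\ne0$. The sum $\sum_{j\le i}\log_2(k_j^2/\ell_j)$ cannot increase at a step with $S_{i-1}\ge\bar\mu/\zeta$, because then $\mu=\bar\mu$. Before any other step, the sum is at most $\bar\mu/\zeta+C_1$ by (S8), and it increases by at most 2. Thus

$$K^2\le M\prod_i\ell_i,\qquad M=2^{\bar\mu/\zeta+C_1+2}.$$

By (S3), the product $\prod_i\ell_i$ has conditional mean 1 given $X=x$ and $Z'=z'$. We may therefore take $Q_u(x,z')=E[K^21\{U=u\}\mid X=x,Z'=z']$.

*Verification of (K2).* Let $e_j=1\{x_j\ne x_j'\}$. The quantity

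$$\Gamma(\mathbf t,\mathbf e)=E_{x,x'}[K^21\{\text{the type vector is }\mathbf t\}]$$

depends on $x,x'$ only through $\mathbf e$. Because the order is random, it is invariant under simultaneous permutations of $\mathbf t$ and $\mathbf e$.

If $x$ agrees with $u$, then $u$ and $x'$ determine $e_j$ wherever $t_j\ne0$. Define $g(u,x')$ as the maximum of $\Gamma(\mathbf t,\mathbf e)/w^*(\mathbf t)$ over the other $e_j$, with $0/0=0$. The first inequality in (K2) follows.

For the second, note that $\Gamma$ depends on those other $e_j$ only through their sum. If there are $d$ of them and they are independent Bernoulli$(y)$ variables, with $y$ uniform on $[0,1]$, each possible sum has probability $1/(d+1)$. Also, averaging over the values recorded in $u$ makes the $e_j$ with $t_j\ne0$ independent Bernoulli$(1-1/J)$ variables. Consequently,

$$\sum_u\bar w(u)g(u,x')\le(q+1)\int_0^1\sum_{\mathbf t,\mathbf e}\Big(\prod_j\rho_{t_j}(e_j)\Big)\Gamma(\mathbf t,\mathbf e)\,dy, \tag{S9}$$

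where $\rho_0$ is the Bernoulli$(y)$ law and $\rho_1=\rho_2=\rho_3$ is the Bernoulli$(1-1/J)$ law.

The weights in (S9) are permutation invariant, so we may now fix the order of the coordinates. By (S8) and $\psi\ge0$,

$$K^2\le2^{C_1+q(\zeta-\bar\lambda)}\,2^{\psi(S_q)}\prod_i\lambda_{T_i}k_i^2.$$

Condition on the first $q-1$ steps and sum over $(t_q,e_q)$. By (S7), this replaces $2^{\psi(S_q)}\lambda_{T_q}k_q^2$ by at most

$$2^{\psi(S_{q-1})+14\zeta}\sum_t\lambda_t2^{\xi_t\mu/\bar\mu}\Phi_t\le2^{\psi(S_{q-1})}\,2^{-2/3+15\zeta}.$$

Repeat this for all $q$ steps and use (S4). The right side of (S9) is then at most $(q+1)2^{C_1+16\zeta q}D^{-s}$. Any $\zeta<\eta/16$ gives the claim. ∎

In the two lower bounds, all groups but one are independent noise, $W_l=Y$, and all observation probabilities equal $\pi$. We describe the response through a sign $\sigma$. With probability $2/R$, let $Y$ be 1 or 2 according to $\sigma$; otherwise choose $Y$ uniformly from the other classes. Condition (C1) holds if both signs have probability at least $1/4$. We use the inequality

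$$\mathrm{TV}(P_+,P_-)\ge2\sum_x\big|P(\sigma=1,X=x)-P(\sigma=1)P(X=x)\big|. \tag{S10}$$

The first construction hides the signal behind heavy categories, as in [7–9].

**Lemma 8.** *If some procedure succeeds with $n$ records for all laws satisfying (C1) and (C2), then*

$$n^2\varepsilon^4\,E\min\{J^B,n\}\ge cD^2,\qquad B\sim\mathrm{Bin}(q,\pi^2).$$

*Proof.* Draw $2n$ independent uniform centers in $[J]^q$ and independent fair signs $f(x)$. With probability $1/2$ a record is *light*, and its $X$ is uniform. Otherwise its $X$ is a uniformly chosen center. Under the null, $\sigma$ is an independent fair sign. Under the alternative, $\sigma$ has conditional mean $\theta f(X)$ on light records and 0 on the others, where $\theta=4\varepsilon$.

With probability at least $1-4/D>0.99$, the average of $f$ is at most $1/2$ in absolute value. In that case (C1) holds, and (S10) gives a signal of at least $\theta/4=\varepsilon$. A successful procedure thus forces the total variation distance between the two mixtures to exceed $3/4$.

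The vector $\mathbf Z=(Z_1,\dots,Z_n)$ has the same law under both mixtures. Let $I$ be the set of light records, and let $\bar f(z)$ be the average of $f$ over all completions of $z$. The likelihood ratio is

$$\mathcal R=\sum_{A\subseteq[n]}\theta^{|A|}\Big(\prod_{i\in A}\sigma_i\Big)P(A\subseteq I\mid\mathbf Z)\,m_A,\qquad m_A=E_f\prod_{i\in A}\bar f(Z_i).$$

If $Z_i,Z_j$ have $d$ jointly observed coordinates and agree on all of them, put $h_{ij}=J^d$. Otherwise put $h_{ij}=0$. Counting common completions gives $E_f\bar f(Z_i)\bar f(Z_j)=h_{ij}/D$. A product of the signs $f(x)$ has mean 1 if its arguments can be matched into equal pairs, and mean 0 otherwise. Hence

$$0\le m_A\le\sum_{\mathcal M}\prod_{ij\in\mathcal M}h_{ij}/D, \tag{S11}$$

where $\mathcal M$ ranges over the perfect matchings of $A$.

For each such matching, we claim that

$$P(A\subseteq I\mid\mathbf Z)\le\prod_{ij\in\mathcal M}\min\{1,4n/h_{ij}\}. \tag{S12}$$

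Integrate out the locations of the centers. Consider an assignment of records to center indices in which all of $A$ is light. Successively move each pair $ij\in\mathcal M$ with $h_{ij}>4n$ to an unused index. Each move has at least $n$ choices, and each choice multiplies the joint probability of the assignment and $\mathbf Z$ by $h_{ij}/(4n^2)$. The original assignment can be recovered from the final one. Summing over assignments proves (S12).

By orthogonality of the products of signs under the null,

$$E_0\mathcal R^2=\sum_A\theta^{2|A|}E\big[1\{A\subseteq I\}P(A\subseteq I\mid\mathbf Z)\,m_A^2\big].$$

Apply Cauchy–Schwarz to (S11), and then apply (S12) to each matching. Given $A\subseteq I$, the records in $A$ are independent erasures of uniform points. For two such records,

$$E[h_{ij}\min\{h_{ij},4n\}]=E\min\{J^B,4n\}.$$

Put $y=n^2\theta^4D^{-2}E\min\{J^B,4n\}$. For $y<1$ we obtain

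$$E_0\mathcal R^2\le\sum_{k\ge0}\frac{((2k-1)!!)^2}{(2k)!}y^k=(1-y)^{-1/2}.$$

If $y\le1/2$, the total variation distance is below $1/3$, a contradiction. ∎

The second lower bound uses the standard method of Gaussian mixtures; see [21].

**Lemma 9.** *If $\varepsilon^2\le c/q$, then $n^*\ge cV^{q/2}\varepsilon^{-2}$.*

*Proof.* Let $X$ be uniform. Take a real orthonormal basis on $[J]$ that contains the constant 1, and form its product basis $\{\chi\}$. Write $|\chi|$ for the number of nonconstant factors. With independent standard normal variables $N_\chi$, put

$$f=V^{-q/2}\sum_\chi\pi^{-|\chi|}N_\chi\,\chi.$$

Each $f(x)$ has variance 1. If $f_0$ is the average of $f$, each $f(x)-f_0$ has variance $1-V^{-q}\ge1/2$.

A Gaussian union bound controls $\max|f|$. Markov's inequality controls the proportion of points at which $|f-f_0|$ is below a small constant. Hence, with probability at least $0.99$,

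$$\max_x|f(x)|\le C\sqrt q,\qquad D^{-1}\sum_x|f(x)-f_0|\ge c_1.$$

Condition the prior on this event, and set $E[\sigma\mid X]=\theta f(X)$ with $\theta=\varepsilon/c_1$. If $q\varepsilon^2$ is small enough, then $|\theta f|\le1/2$. Thus (C1) holds, and the group is active by (S10).

Let $\bar f(Z)=E[f(X)\mid Z]$. For two draws $f,f'$,

$$E_Z[\bar f(Z)\bar f'(Z)]=\sum_\chi a_\chi N_\chi N'_\chi,\qquad a_\chi=V^{-q}\pi^{-|\chi|},\qquad\sum_\chi a_\chi^2=V^{-q}.$$

Relative to the null with an independent fair sign, the second moment of the likelihood ratio is $E(1+\theta^2E_Z\bar f\bar f')^n$. This is at most

$$0.99^{-2}E\exp\Big(n\theta^2\sum_\chi a_\chi N_\chi N_\chi'\Big)\le0.99^{-2}\big(1-n^2\theta^4V^{-q}\big)^{-1/2},$$

provided that $n^2\theta^4V^{-q}<1$. If $n^2\theta^4V^{-q}\le1/2$, the total variation distance is below $1/2$, and no procedure succeeds. ∎

**Proof of Theorem 2.** Apply Lemmas 1, 3 and 4 with $\pi'=\pi(1-1/q)$. The quantities $V$ and $V_1$ are smooth positive functions of $\pi$, so replacing $\pi$ by $\pi'$ changes their $q$th powers by bounded factors. Since $V\ge J$, the term $D^{1/2}$ in Lemma 1 is absorbed. This proves the upper bound, and Lemma 9 is the lower bound.

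The first term of the upper bound dominates when $\varepsilon^2\le(V^{3/2}/V_1)^q$. For $J=2$ and $\pi\le1/2$,

$$\pi^3V_1=\pi-\pi^3+4\pi^2\le1+\tfrac32\pi^2\le(1+\pi^2)^{3/2}=\pi^3V^{3/2},$$

so this condition holds automatically. ∎

**Proof of Theorem 1.** In Lemma 8, bound $\min\{J^B,n\}$ first by $n$ and then by $D$. This gives $n^*\ge cn_0$ in all cases.

(i) Since $n_0\ge D^{2/3}$, the hypothesis implies $\pi^2-\eta\ge2/3$. Put $\pi'=(\pi^2-\eta/2)^{1/2}$. For all $q$ above a constant, $\pi'\le\pi(1-1/q)$. Lemma 7, applied with $\pi'$ and $\eta/2$, gives

$$M\le C,\qquad v\le CD^{-\pi^2+\eta}\le C/n_0.$$

Since $D\varepsilon^{-2}\le n_0^{3/2}$, Lemma 3 gives a test with $Cqn_0$ observations. Lemma 1 then yields $n^*\le CLn_0$. For the remaining bounded values of $q$, Theorem 2 gives $n^*\le CL\varepsilon^{-2}\le CLn_0$.

(ii) Decrease $\eta$ if necessary so that $\pi^2+\eta\le1$. Then $N=\min\{n^*,D\}\ge cD^{\pi^2+\eta}$. By Hoeffding's inequality,

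$$E\min\{J^B,n^*\}\le D^{\pi^2+\eta/2}+Ne^{-\eta^2q/2}\le CND^{-3\gamma},$$

where $3\gamma=\min\{\eta/2,\eta^2/(2\log J)\}$. Lemma 8 now gives both

$$(n^*)^3\ge cD^{2+3\gamma}\varepsilon^{-4}\qquad\text{and}\qquad(n^*)^2\ge cD^{1+3\gamma}\varepsilon^{-4}.$$

Together these imply $n^*\ge cD^\gamma n_0$. ∎

**Proof of Corollary 1.** For $0\le\alpha<1/4$, formula (1.1) gives $n_0=D^{(2+4\alpha)/3+o(1)}$. Also $L=D^{o(1)}$. Apply Theorem 1 with any positive $\eta$ smaller than $|\pi^2-(2+4\alpha)/3|$. ∎
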